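\documentclass[conference]{IEEEtran}
\usepackage{cite,amsthm,amssymb,amsfonts}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Min-Max-Delay with Indivisible Packets:\\Three Times the Fractional Delay\\plus a Polylogarithmic Term per Hop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source produces $R$ indivisible packets in every time slot, forever, and sends them to a sink through a directed network of size $N$ with integer capacities and delays. If the routes form a fixed integer flow, the maximum delay can exceed that of the best fractional flow by an arbitrarily large factor. We study what happens when routes may vary over time and packets may wait at nodes. Suppose that a fractional flow of rate $R$ uses paths of delay at most $D$ with at most $H$ edges. For every fixed $\epsilon>0$, we construct in randomized polynomial time a schedule of polynomial period that delivers every packet within $(3+\epsilon)D+O(H\log^2(2H)\log N)$ slots. No rate is given up and no capacity is added, even if $R$ equals the minimum cut. The factor $3$ is optimal among schedules of period $2^{o(\sqrt N)}$. When all edge delays are positive, the integrality gap thus falls to $O(\log^3N)$, whereas it can be $\Omega(N)$ without waiting. When zero delays are allowed, an additive term of order at least $\sqrt H$ is unavoidable.
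\end{abstract}

\section{Introduction}
Interactive video, networked control and freight transport all move a steady stream of indivisible units, and are judged by the slowest unit. The \textsf{Min-Max-Delay} problem models such a stream as a flow of rate $R$ and minimizes the largest delay of a flow-carrying path. Its fractional version has a pseudo-polynomial algorithm and a fully polynomial time approximation scheme (\textsf{FPTAS})~\cite{liu,misra}.

Indivisibility is the difficulty. Liu, Deng, Zeng and Chen~\cite{liu} show that the best integer flow can be arbitrarily slower than the best fractional flow. They obtain a factor $1/\epsilon$ after giving up an $\epsilon$ fraction of the rate, and leave open the design of efficient algorithms for the integer problem. That problem contains the min-max disjoint paths problem~\cite{li}, which has no $\log^{1-\epsilon}R$-approximation even in acyclic graphs, unless NP has quasi-polynomial algorithms~\cite{bhaskar}.

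An integer flow repeats the same routes in every slot. A packet network can also alternate between routes and hold packets in buffers. This paper asks whether such a network can achieve nearly the fractional delay at the \emph{full} rate.

Existing results on packet scheduling do not answer this question. Leighton, Maggs and Rao~\cite{lmr} schedule a finite batch in time linear in congestion plus dilation, and repeating such batches loses a constant fraction of the rate. Andrews et al.~\cite{andrews} bound the delay of streams when all edge loads stay a constant factor below capacity. Bertsimas and Gamarnik~\cite{bg} approach full load, but their objective is the makespan of a batch. Local balancing keeps a single commodity stable at full load~\cite{akk}, with queue bounds that grow with the network. Rounding each path of a basic fractional solution separately allows bursts of order $N$ on each edge, and gives delay $D+O(HN)$. We know of no earlier full-rate guarantee with polylogarithmic overhead per hop. Tab.~\ref{tab} summarizes the resulting gaps.

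\begin{table}[t]
\centering
\caption{Worst-case Packet Delay over Fractional Delay at Full Rate.}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
& Positive delays & Zero delays allowed\\ \hline
Integer flow & $\Omega(N)$, Thm.~\ref{thm:nowait} & unbounded~\cite{liu}\\ \hline
Schedule, no waiting & $\Omega(N)$, Thm.~\ref{thm:nowait} & $\Omega(N)$, Thm.~\ref{thm:nowait}\\ \hline
Schedule with waiting & $O(\log^3N)$, Thm.~\ref{thm:gap} & $\Omega(N^{1/5})$, Thm.~\ref{thm:zero}\\ \hline
\end{tabular}
\end{table}

Our results are as follows.

$\rhd$ Every fractional flow can be turned into a full-rate schedule of polynomial period and delay $(3+\epsilon)D+O_\epsilon(H\log^2(2H)\log N)$ (Thm.~\ref{thm:main} in Sec.~\ref{sec:alg}).

$\rhd$ For schedules of period $2^{o(\sqrt N)}$, the factor $3$ cannot be lowered, whatever additive function of $N$ and $H$ is allowed (Thm.~\ref{thm:three} in Sec.~\ref{sec:lower}).

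$\rhd$ With positive delays, the integrality gap of packet schedules is $O(\log^3N)$. It is $O(1)$ if the smallest capacity times the smallest delay is at least $\log^3N$ (Thm.~\ref{thm:gap} in Sec.~\ref{sec:gap}).

$\rhd$ The gap can be polynomial in $N$ if waiting is forbidden or if zero delays are allowed (Thms.~\ref{thm:nowait} and~\ref{thm:zero}).

The algorithm sends almost all packets along randomly chosen paths of the fractional flow. At full load there is no spare capacity to absorb the fluctuations of these choices. We cancel them with a small amount of traffic that reacts to local imbalance, in the spirit of Awerbuch and Leighton~\cite{al}. One packet disturbs up to $H$ nodes in a correlated way, and the main estimate shows that this costs only a factor $O(\log^2(2H))$. The balancing traffic may wander for a long time, so we finally exchange it with packets on short routes by a matching argument.

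\section{System Model and Problem Formulation}
We use the network model of~\cite{liu}. The directed graph $G=(V,E)$ has a source $s$ and a sink $t$, and $N\triangleq\max\{|V|,|E|\}$. Edge $e$ has an integer capacity $c_e\ge1$ and an integer delay $d_e\ge0$, whose minima over $E$ are $c_{\min}$ and $d_{\min}$. The rate $R$ is a positive integer.

A \emph{feasible flow} $f$ assigns rates $f^p\ge0$ to simple $s$--$t$ paths so that
\[
\sum_p f^p=R,\qquad f_e\triangleq\sum_{p\ni e}f^p\le c_e\quad\forall e\in E.
\]
Its maximum delay is the largest value of $d^p\triangleq\sum_{e\in p}d_e$ with $f^p>0$. We assume that a feasible flow exists, and write $D^*$ for the smallest maximum delay.

\begin{definition}[Schedule]
In each slot $\tau=0,1,\ldots$, exactly $R$ packets are generated at $s$. A schedule gives each packet an \emph{itinerary}, which is a walk from $s$ to $t$ with an entry slot for each edge. A packet entering $e$ in slot $\tau$ may enter its next edge in slot $\tau+d_e$ or later. At most $c_e$ packets enter $e$ in each slot. The \emph{delay} of the schedule is the supremum over packets of the time from generation to arrival. The schedule has \emph{period} $\Pi$ if, for every $\tau$, the packets of slot $\tau+\Pi$ follow the itineraries of slot $\tau$ shifted by $\Pi$.
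\end{definition}

An integer flow is a schedule of period $1$ without waiting. A periodic schedule is described by the itineraries of one period, listed with multiplicities. Let $T^*$ be the smallest delay of any schedule. For $D^*>0$ we define
\[
\textsf{Packet-Gap}\triangleq T^*/D^*.
\]

We always have $T^*\ge D^*$. Indeed, shorten the walks of the packets of the first $\tau$ slots to paths. These paths have delay at most $T^*$, and at most $(\tau+T^*)c_e$ of them use $e$. Dividing by $\tau$ and taking a limit point gives a feasible flow.

\section{A Lower Bound of Three}\label{sec:lower}
In this section we show that a deadline below three times the fractional delay can force exponentially small rates. The idea of encoding linear constraints by flows goes back to Itai~\cite{itai}.

\begin{theorem}\label{thm:three}
For all integers $n,D\ge1$ there is an instance with unit capacities, positive delays and $N=O(n^2)$ with the following properties. Some feasible flow has maximum delay at most $D+8$ and at most $9$ edges per path. Every periodic schedule of delay less than $3D$ has period at least $2^n$.
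\end{theorem}
\begin{IEEEproof}
Edges called \emph{slow} have delay $D$, and all others have delay $1$.

\textbf{Rings.} A ring has nodes $o_h,i_h$, with $h$ taken modulo a large constant divisible by $3$. It has \emph{straight} edges $(o_h,i_h)$ and \emph{cross} edges $(o_h,i_{h+1})$. Each $o_h$ has one incoming \emph{link}, by default from $s$. Each $i_h$ has one outgoing link, by default to $t$. If all links of ring $r$ carry rate $1$, then all its cross edges carry the same rate $x_r\in[0,1]$.

We modify rings by \emph{taps}, placed at distinct positions $h$ divisible by $3$. A tap refers to two further nodes $A,B$ and has one of three types.
\begin{itemize}
\item Entry tap: the link into $o_{h+1}$ is slow, and the link out of $i_{h+1}$ goes to $A$.
\item Middle tap: the link into $o_h$ comes from $A$, the edge $(o_h,i_{h+1})$ is slow, and the link out of $i_{h+1}$ goes to $B$.
\item Exit tap: the link into $o_h$ comes from $B$, and the link out of $i_h$ is slow.
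\end{itemize}

\textbf{Constraints.} The rings will be linearly ordered. For rings $u<m<w$, an \emph{$(a,b)$-constraint on $(u,m,w)$} has its own nodes $A,B$, with $b$ entry taps in $u$, $a$ middle taps in $m$, and $b$ exit taps in $w$. If $a>b$, we add $a-b$ slow links $(s,A)$ and $a-b$ slow links $(B,t)$. If $b>a$, we add $b-a$ ordinary links $(A,t)$ and $b-a$ ordinary links $(s,B)$.

Let $R$ be the out-degree of $s$. After contracting the rings, the graph is acyclic, and every node other than $s,t$ has equal in-degree and out-degree. Hence every feasible flow saturates all links.

Consider a path through the slow edge of a middle tap. Unless it uses the edge $(o_h,i_{h+1})$ of an entry or exit tap of the same constraint, it contains three slow edges. So a flow of maximum delay less than $3D$ satisfies
\begin{equation}\label{eq:con}
a\,x_m\le b\,(x_u+x_w).
\end{equation}

Conversely, suppose that $ax_m=bx_u=bx_w$ for every constraint. Join the flow on the edges $(o_h,i_{h+1})$ of the entry, middle and exit taps of each constraint into common paths. Each of these paths has one slow edge. The remaining flow through $A$ meets no slow edge after $A$, and the remaining flow through $B$ has met none before $B$. Paths avoiding all nodes $A,B$ have at most one slow edge, because taps are three positions apart. Thus all paths have at most one slow edge and at most $9$ edges.

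\textbf{The instance.} Take rings $r^\pm_{k,j}$ for $|k|\le n$ and $0\le j\le n$. Order them by $k$, and for equal $k$ as
\[
r^-_{k,0}<\dots<r^-_{k,n}<r^+_{k,n}<\dots<r^+_{k,0}.
\]
For each $j<n$, add $(4,1)$-constraints on $(r^-_{k,j},r^\pm_{k,j+1},r^+_{k,j})$ for all $k$ and both signs. Also add $(1,4)$-constraints on $(r^-_{k-1,j+1},r^-_{k,j},r^-_{k+1,j+1})$ for $|k|<n$. Finally, delete one straight edge of $r^-_{0,0}$, which forces its value to be $1$. Giving each ring $r^\pm_{k,j}$ the value $4^{-j}$ yields the required flow.

Now take a schedule of period $\Pi$ and delay less than $3D$. Averaging one period gives a feasible flow whose rates are multiples of $1/\Pi$ and which satisfies~\eqref{eq:con}. By the $(4,1)$-constraints, all rings with second index $j$ have value at most $2^{-j}$. By the $(1,4)$-constraints, for every $j$ some $r^-_{k,j}$ with $|k|\le j$ has positive value. Hence some rate lies in $(0,2^{-n}]$, and $\Pi\ge2^n$.
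\end{IEEEproof}

Since $D$ is arbitrary, no additive term depending only on $N$ and $H$ can make up for a factor below $3$.

\section{Polynomial-Time Scheduling Algorithm}\label{sec:alg}
We now match the factor of Thm.~\ref{thm:three}.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. Let $f$ be a feasible flow whose flow-carrying paths have delay at most $D$ and at most $H\le N$ edges. Then there is a schedule with period polynomial in $N$ and delay at most
\[
(3+\epsilon)D+O_\epsilon\Big(H+\frac{H\log^2(2H)\log N}{c_{\min}}\Big).
\]
Given $f$ as a list of paths with rational rates, the schedule can be computed in expected polynomial time.
\end{theorem}

We derive it from the following case of large capacities.

\begin{theorem}\label{thm:core}
For each $\epsilon\in(0,1/2]$ there is a constant $C$ for which the following holds. Let $L\ge2$ be an integer, $\ell\triangleq\ln(L+1)$, and $\beta\triangleq\lceil C\ell^2\ln(NL)\rceil$. Suppose that $d_{\min}\ge1$ and $c_{\min}\ge\beta$, and that $f$ is a feasible flow of maximum delay at most $L$. Then there is a schedule of delay at most $(3+18\epsilon)L+9$ whose period is a power of two and is polynomial in $NL$. It can be computed from $f$ in expected time polynomial in $L$ and the input size.
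\end{theorem}

\subsection{Reduction to Large Capacities}
\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
Assume $\epsilon\le1/2$. Let $\beta_0$ be the value of $\beta$ at $L_0=\lceil H/\epsilon\rceil+3H$, and let $k=\lceil\beta_0/c_{\min}\rceil$. Let $m$ be the smallest positive odd integer with $m\ge\epsilon D/(Hk)$, so that $km\le\epsilon D/H+2k$.

Consider the instance with capacities $kc_e$, rate $kR$ and delays $d'_e=\lceil(d_e+k)/(km)\rceil$. In it, $kf$ has maximum delay at most
\[
L=\lceil(D+Hk)/(km)\rceil+H\le L_0,
\]
and $kmL\le(1+2\epsilon)D+5Hk$. Thm.~\ref{thm:core} gives a schedule whose period $M$ is a power of two.

Group the original slots into frames of $k$ slots. Multiply all times in the itineraries of one period by $m$, read them as frame numbers, and repeat every $M$ frames. Multiplication by $m$ permutes $\mathbb Z_M$. So in each frame exactly $kR$ itineraries start, and at most $kc_e$ enter $e$.

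Give the starting itineraries to the packets generated in the preceding frame. Spread the entries into $e$ over the $k$ slots of their frame. Since $kmd'_e\ge d_e+k$, each packet arrives before the frame of its next edge begins. The period is $kM$, and the delay is at most
\[
k+km\big((3+18\epsilon)L+9\big)=(3+O(\epsilon))D+O(Hk).
\]
Using one fixed order of the itineraries to spread the entries creates only polynomially many distinct itineraries. Rescaling $\epsilon$ completes the proof.
\end{IEEEproof}

The rest of this section proves Thm.~\ref{thm:core}.

\subsection{Hubs and Rates}
Put $\delta=\epsilon^2/500$, and take $C$ large enough that $\delta\beta\ge8$. Let $W,Q,M$ be the smallest positive integer powers of two (including $1$) such that
\[
W\ge\epsilon L,\qquad Q\ge8NL/\delta,\qquad M\ge N^2\beta^2Q.
\]
Then $W\le\min\{L,2\epsilon L+1\}$. The period will be $M$, and slots are taken modulo $M$.

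If $R\le\beta$, one path can carry all packets, so assume $R>\beta$. By passing to a basic solution on its support, we may assume that $f$ uses at most $|E|+1\le2N$ paths.

On each path with $f^p\ge\beta+1$, send $\lfloor f^p\rfloor-\beta$ packets in every slot. Subtract this traffic from $f$, $R$ and the capacities. Each affected edge still carries rate at least $\beta$. Thus $c_{\min}\ge\beta$ still holds, and now $\beta\le R\le2N(\beta+1)$.

A node $v$ is a \emph{hub} if $f(v)\triangleq\sum_{p\ni v}f^p\ge\beta/2$. In particular, $s$ and $t$ are hubs. An edge is \emph{heavy} if $f_e\ge\beta/2$, and \emph{light} otherwise. Cut every path at its hubs into \emph{legs}. Both ends of a heavy edge are hubs, so a leg is either one heavy edge or a \emph{light leg}, consisting of light edges only. Light legs of different paths are regarded as different. The letter $\sigma$ always denotes a light leg.

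For a hub $v$ on $p$, let $\lambda(p,v)$ be the delay of the leg of $p$ ending at $v$, with $\lambda(p,s)=1$. The \emph{volume} of $v$ is
\[
w_v\triangleq\sum_{p\ni v}f^p\lambda(p,v)\ \ge\ f(v)\ \ge\ \beta/2.
\]

The \emph{hub graph} has one arc for each heavy edge and each light leg, and $f$ induces a flow of value $R$ in it. Apply flow integrality to $Q$ times this flow. We get a flow $x$ of value $R$ whose arc rates are multiples of $1/Q$, differ from those of $f$ by less than $1/Q$, and satisfy $x_e\le c_e$ on heavy edges.

Put $\alpha_p=(1-4\delta)f^p$ if $f^p\ge1/(\delta Q)$, and $\alpha_p=0$ otherwise. In the first case, $|x_\sigma-f^p|\le\delta f^p$ for the light legs of $p$. In both cases, for each light leg $\sigma$ of $p$ and all $|\phi|\le\delta$,
\begin{equation}\label{eq:rate}
\delta x_\sigma\le(1+\phi)x_\sigma-\alpha_p\le7\delta f^p+\frac4{\delta Q}.
\end{equation}
The terms $4/(\delta Q)$, summed over all paths with weights at most $L$, total at most $1$.

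\subsection{Sampling the Trips}
A \emph{trip} is one traversal of an arc of the hub graph, starting in a given slot and not waiting on the way. We first choose the trips and later join them into itineraries.

A heavy edge $e$ gets $\lfloor\tau x_e\rfloor-\lfloor(\tau-1)x_e\rfloor\le c_e$ trips in slot $\tau$. Trips on light legs are random. Divide each slot into $Z=\lceil R+2\sum_\sigma x_\sigma\rceil$ \emph{ticks}, and number the ticks of the period $1,\dots,MZ$. We make two passes over them.

\textbf{First pass.} Independently in each tick, launch at most one \emph{courier}, choosing path $p$ with probability $\alpha_p/Z$. The courier is a packet generated in the current slot that follows $p$ to $t$, where it is delivered.

A courier pauses at no more than one hub, for exactly $2W$ slots. It chooses hub $v$ on $p$ with probability $\lambda(p,v)/(2L)$. These probabilities sum to at most $1$.

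Each light leg of the courier creates a trip. If the courier is launched in tick $i$ and the trip starts $h$ slots later, the trip is \emph{booked} in tick $i+hZ$ modulo $MZ$. On heavy edges, couriers will use the trips already chosen.

\textbf{Second pass.} Let $\chi_\sigma$ be the vector on the hubs that is $+1$ at the head of $\sigma$, $-1$ at its tail, and $0$ elsewhere. Let $Y_\sigma(i)$ count the trips on $\sigma$, from both passes, booked in ticks $1,\dots,i$. The \emph{imbalance} is
\[
b(i)\triangleq\sum_\sigma\big(Y_\sigma(i)-ix_\sigma/Z\big)\chi_\sigma .
\]
For $i=1,\dots,MZ$ in order, let $\phi_\sigma(i)$ be $-\langle\chi_\sigma,b(i-1)\rangle/\beta$, truncated to $[-\delta,\delta]$. Create at most one further trip, called a \emph{filler}, which starts in the current slot and is booked in tick $i$. Leg $\sigma$ of path $p$ is chosen with probability
\[
\big((1+\phi_\sigma(i))x_\sigma-\alpha_p\big)/Z.
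\]
This is possible by~\eqref{eq:rate} and the choice of $Z$.

The two passes form a process with $2MZ$ steps. Fix $\sigma$ and $i$. Summed over all steps, the conditional probabilities of creating a trip on $\sigma$ booked in tick $i$ equal
\begin{equation}\label{eq:mean}
(1+\phi_\sigma(i))\,x_\sigma/Z.
\end{equation}

\subsection{Bounding the Imbalance}
The feedback makes the imbalance diffuse. Define
\[
\gamma_\sigma=\frac{x_\sigma}{\beta Z},\qquad K=I-\sum_\sigma\gamma_\sigma\chi_\sigma\chi_\sigma^{\mathsf T}.
\]
The matrix $K$ is symmetric and stochastic, with diagonal entries at least $1/2$. Fix a hub $v$ and let $g_j=K^j\mathbf 1_v$. For a leg $\sigma$ with ends $u,u'$, put $\omega_{\sigma,j}=g_j(u)+g_j(u')+1/L$.

Part (a) of the next lemma is a truncated form of the known principle that entropy controls the gradient of a heat kernel~\cite{bdky}. See~\cite{srs} for related bounds on electrical flows. Part (b) uses Stein's maximal inequality~\cite{stein}, for which we include Rota's proof~\cite{rota}.

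\begin{lemma}\label{lem:heat}
(a) $\displaystyle\sum_{j\ge0}\sum_\sigma\gamma_\sigma\frac{\langle\chi_\sigma,g_j\rangle^2}{\omega_{\sigma,j}}\le2\ell$.

(b) For the light legs $\sigma$ of any one path and any integers $j_\sigma\ge0$, we have $\sum_\sigma\omega_{\sigma,j_\sigma}\le12\ell$.
\end{lemma}
\begin{IEEEproof}
(a) Let $\psi(z)=(z+1/L)\ln(1+Lz)-z$ for $z\ge0$. Then $\psi\ge0$, $\psi(0)=0$, $\psi(1)\le\ell$ and $\psi''(z)=1/(z+1/L)$. Hence
\[
\psi\Big(\frac{y+z}2\Big)\le\frac{\psi(y)+\psi(z)}2-\frac{(y-z)^2}{8(y+z+1/L)}.
\]
The matrix $K'=2K-I$ is symmetric and stochastic, and
\[
g_{j+1}(u)=\sum_{u'}K'_{uu'}\frac{g_j(u)+g_j(u')}2.
\]
Put $\Psi_j=\sum_u\psi(g_j(u))$. Jensen's inequality and the bound above give
\[
\Psi_{j+1}\le\Psi_j-\frac12\sum_\sigma\gamma_\sigma\frac{\langle\chi_\sigma,g_j\rangle^2}{\omega_{\sigma,j}}.
\]
Sum over $j$ and use $\Psi_0\le\ell$.

(b) Let $X_0,X_1,\ldots$ be the Markov chain with matrix $K$ started at a uniformly random hub. By symmetry,
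\[
g_j(X_j)=\Pr[X_0=v\mid X_j,X_{j+1},\ldots],
\]
which is a reverse martingale. Also $g_{2j}(X_0)=\mathbb E[g_j(X_j)\mid X_0]$. Take $q=\ell/(\ell-1)$. By Jensen's inequality and Doob's $L^q$ inequality,
\[
\big\|\sup_j g_{2j}\big\|_q\le\frac q{q-1}\|g_0\|_q=\ell,
\]
where the norms use counting measure.

A path has at most $L+1$ hubs. By H\"older's inequality, the sum of $\sup_jg_{2j}$ over them is at most $(L+1)^{1/\ell}\ell=\mathrm e\ell$. The bound on the diagonal of $K$ gives $g_{2j+1}\le2g_{2j+2}$. Each hub lies on at most two legs of the path, and there are at most $L$ legs. So the sum in (b) is at most $4\mathrm e\ell+1\le12\ell$.
\end{IEEEproof}

We use Freedman's inequality~\cite{freedman} in the following form. Suppose that a martingale starts at $0$, has increments at most $B$ in absolute value, and has conditional variances that always sum to at most $S$. Then its final value $X$ satisfies
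\begin{equation}\label{eq:freedman}
\Pr[|X|\ge z]\le2\exp\Big(-\frac{z^2}{2S+2Bz/3}\Big).
\end{equation}

\begin{lemma}\label{lem:imb}
If $C$ is large enough, then with probability at least $3/4$ we have $|b_v(i)|\le\delta\beta/2$ for all hubs $v$ and ticks $i$.
\end{lemma}
\begin{IEEEproof}
Let $\xi_\sigma(i)$ be the number of trips on $\sigma$ booked in tick $i$, minus~\eqref{eq:mean}. If no truncation occurs in tick $i$, then
\[
b(i)=Kb(i-1)+\sum_\sigma\xi_\sigma(i)\chi_\sigma .
\]
Let $\tilde b$ solve this recurrence in all ticks, with $\tilde b(0)=0$. If all entries of $\tilde b$ are at most $\delta\beta/2$ in absolute value, then by induction no truncation occurs and $b=\tilde b$. So it suffices to bound
\[
\tilde b_v(i)=\sum_{j\le i}\sum_\sigma\xi_\sigma(j)\langle\chi_\sigma,g_{i-j}\rangle .
\]

Fix $v$ and $i$. Give a trip on $\sigma$ booked in tick $j$ the weight $\langle\chi_\sigma,g_{i-j}\rangle$ if $j\le i$, and weight $0$ otherwise. These weights are deterministic. Let $U_\theta$ be the total weight of the trips created in step $\theta$. By~\eqref{eq:mean},
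\[
\tilde b_v(i)=\sum_\theta\big(U_\theta-\mathbb E[U_\theta\mid\text{earlier steps}]\big).
\]

The trips of one step lie on distinct legs of one path. By Lem.~\ref{lem:heat}(b) and the Cauchy--Schwarz inequality, $|U_\theta|\le12\ell$ and
\[
U_\theta^2\le12\ell\sum_{(\sigma,j)}\frac{\langle\chi_\sigma,g_{i-j}\rangle^2}{\omega_{\sigma,i-j}},
\]
where the sum is over the trips of step $\theta$ with $j\le i$. The quantity~\eqref{eq:mean} is at most $2\beta\gamma_\sigma$. Thus, by Lem.~\ref{lem:heat}(a), the conditional variances sum to at most $48\beta\ell^2$. Now~\eqref{eq:freedman} with $B=24\ell$ gives
\[
\Pr\big[|\tilde b_v(i)|\ge\delta\beta/2\big]\le2\exp\Big(-\frac{\delta^2\beta}{416\,\ell^2}\Big).
\]
This is at most $2(NL)^{-C\delta^2/416}$. The number of pairs $(v,i)$ is bounded by a fixed polynomial in $N,L,C$ and $1/\delta$, so a union bound finishes the proof.
\end{IEEEproof}

We also need several simpler counts. A trip is \emph{in flight at $\tau$} if it starts in slot $\tau$ or earlier and ends after $\tau$, read cyclically. We use the same convention for pauses. Let $J_v(\tau)$ be the number of couriers that are in flight on a leg towards $v$, or pausing at $v$, at $\tau$.

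Divide the period into \emph{windows} of $W$ slots. A \emph{cell} is a pair of a hub and a window. A courier is \emph{reserved} for a cell if it begins its pause at that hub during the preceding window. It is then present at the hub throughout the window of the cell. Finally, mark $N^2\beta$ disjoint \emph{epochs} of $Q\beta$ consecutive slots in $1,\dots,M$.

\begin{lemma}\label{lem:counts}
If $C$ is large enough, then with probability at least $3/4$ all of the following hold.
\begin{itemize}
\item[(a)] In each slot, between $(1-5\delta)f_e-1$ and $(1-3\delta)f_e$ couriers enter each heavy edge $e$. At most $R$ couriers are generated, and at most $R$ are delivered.
\item[(b)] In each slot, at most $\beta-1$ trips enter each light edge.
\item[(c)] For all $v,\tau$, we have $|J_v(\tau)-J_v(0)|\le2\delta w_v$, and at most $8\delta w_v+1$ fillers are in flight towards $v$.
\item[(d)] Each cell at $v$ has at least $\epsilon w_v/8$ reserved couriers.
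\item[(e)] Each light leg with $x_\sigma>0$ gets a filler in each epoch.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Each step adds $0$ or $1$ to each count in (a)--(d). Suppose that the conditional means of a count always sum to at most $2z$, where $z\ge\beta/2$. By~\eqref{eq:freedman}, the count is within $\delta z$ of that sum, except with probability $2\exp(-\delta^2\beta/10)$. We list the sums and the choices of $z$.

For (a), the sum for $e$ lies between $(1-4\delta)f_e-1$ and $(1-4\delta)f_e$, and we take $z=f_e$. For generation and delivery it is at most $(1-4\delta)R$, and we take $z=R$.

For (b), the sum is at most $(1+\delta)(\beta/2+1)$ by~\eqref{eq:mean}, and we take $z=\beta$.

For (c) and (d), take $z=w_v$. The mean of $J_v(\tau)$ does not depend on $\tau$ and is at most $w_v+2Ww_v/(2L)\le2w_v$. The sum for the fillers is at most $7\delta w_v+1$ by~\eqref{eq:rate}. The mean number of reserved couriers is
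\[
\frac W{2L}\sum_{p\ni v}\alpha_p\lambda(p,v)\in[\epsilon w_v/4,\,w_v].
\]

For (e), the filler probability in each tick is at least $\delta/(QZ)$ by~\eqref{eq:rate}. So a given leg and epoch fail with probability at most $\exp(-\delta\beta)$. A union bound completes the proof.
\end{IEEEproof}

We repeat the sampling until the conclusions of Lems.~\ref{lem:imb} and~\ref{lem:counts} hold.

\subsection{Closing the Period}
To repeat the trips forever, we need $b(MZ)=0$. Since $Q$ divides $M$, the vector $b(MZ)$ is integral. It sums to zero on each connected component of the undirected graph of light legs with $x_\sigma>0$. We can therefore cancel it by moving at most $N\beta$ units, one after another, from positive entries to negative entries. Each unit moves along a path of fewer than $N$ legs.

Perform these single-leg moves in order, one per epoch. To move a unit forwards along $\sigma$, add a filler on $\sigma$ in the first slot of the epoch. To move it backwards, delete a filler on $\sigma$ in that epoch, which exists by Lem.~\ref{lem:counts}(e).

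At any tick, the accumulated change at $v$ is at most $|b_v(MZ)|+1$ in absolute value. The new imbalance therefore satisfies
\begin{equation}\label{eq:closed}
b(MZ)=0,\qquad|b_v(i)|\le\delta\beta+1 .
\end{equation}
Epochs are longer than $L$ slots, so at most one added filler is in flight at any time. By Lem.~\ref{lem:counts}(b), the trips now respect all capacities.

\subsection{Joining the Trips into Itineraries}
Provide $R$ \emph{generation events} at $s$ and $R$ \emph{delivery events} at $t$ in each slot. By Lem.~\ref{lem:counts}(a), the couriers can be given distinct events and distinct heavy trips, since $(1-3\delta)f_e\le\lfloor x_e\rfloor$. Call the remaining trips and events \emph{spare}.

The \emph{spare graph} has a node $(v,\tau)$ for each hub $v$ and each $\tau\in\mathbb Z_M$. Each spare trip is an arc whose duration is its delay. Spare generation events are arcs entering from outside, and spare delivery events are arcs leaving. We will add \emph{holding arcs} of duration $1$ from $(v,\tau)$ to $(v,\tau+1)$.

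\begin{lemma}\label{lem:spare}
Holding arcs can be added so that every node has equal in-degree and out-degree, and so that at each $\tau$ at most $26\delta w_v$ arcs, including holding arcs, are in flight towards $v$.
\end{lemma}
\begin{IEEEproof}
Over slots $1,\dots,\tau$, count $+1$ for each trip that starts towards $v$ and each generation at $v$. Count $-1$ for each trip that starts from $v$ and each delivery at $v$. Call the total $A_v(\tau)$.

Since $x$ is a flow of value $R$, this total is $b_v(\tau Z)$ plus the rounding errors of the heavy edges at $v$. There are at most $4f(v)/\beta$ such edges. By~\eqref{eq:closed} and $\delta\beta\ge8$, we get $A_v(M)=0$ and $|A_v(\tau)|\le3\delta w_v$.

The couriers contribute exactly $J_v(\tau)-J_v(0)$ to $A_v(\tau)$. So the contribution $S_v(\tau)$ of the spare trips and events is periodic, and $|S_v(\tau)|\le5\delta w_v$.

Let $I_v(\tau)$ count the spare trips in flight towards $v$. By Lem.~\ref{lem:counts}(a), a heavy edge has at most $5\delta f_e+3\le6\delta f_e$ spare trips per slot. Together with Lem.~\ref{lem:counts}(c), this gives
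\[
I_v(\tau)\le6\delta w_v+8\delta w_v+2\le15\delta w_v.
\]
Add
\[
h_v(\tau)=\lceil20\delta w_v\rceil+S_v(\tau)-I_v(\tau)\ge0
\]
holding arcs leaving $(v,\tau)$. The difference $h_v(\tau)-h_v(\tau-1)$ equals the number of spare trips and events entering $(v,\tau)$ minus the number leaving it. Hence the degrees balance. Finally, $h_v(\tau)+I_v(\tau)\le26\delta w_v$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:core}]
Decompose the spare graph into closed trails and trails from a generation event to a delivery event. The duration of a closed trail is a positive multiple of $M$.

\textbf{Blocks.} Make each arc of duration at least $W$ a \emph{block} by itself. Cut each maximal run of shorter arcs greedily into blocks of duration in $[W,2W)$, leaving a remainder of duration less than $W$. On a closed trail with only short arcs, start anywhere. Every closed trail contains a block.

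\textbf{Matching.} A block \emph{meets} a cell if the head of one of its arcs lies in that cell. We claim that the blocks can be matched to distinct couriers, each reserved for a cell that its block meets.

The arcs with heads in a given cell at $v$ are in flight only during an interval of $W+L\le2L$ slots. By Lem.~\ref{lem:spare}, their total duration is at most $52\delta Lw_v$. Each block has duration at least $\epsilon L$. Hence any $k$ blocks satisfy
\[
k\le\sum\frac{52\delta}{\epsilon}\,w_v\le\sum\frac{\epsilon w_v}8,
\]
where the sums run over the cells they meet. No courier is reserved for two cells, so Lem.~\ref{lem:counts}(d) and Hall's theorem prove the claim.

\textbf{Exchange.} In each block, choose an arc whose head $(v,\tau)$ lies in the cell of the matched courier. That courier is at $v$ in slot $\tau$. Cut both the trail and the courier's itinerary there.

The trails fall into pieces. If a piece begins at a cut, precede it by the first part of the courier cut there. If it ends at a cut, follow it by the second part of the courier cut there. Unmatched couriers are unchanged. Every cut ends one piece and begins one piece. So every generation event starts exactly one itinerary ending at $t$, and every trip is used exactly once. Repeating these itineraries with period $M$ gives a schedule.

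\textbf{Delay.} A block consisting of one arc is cut at its end. Thus a piece contains at most the end of a block of short arcs, one remainder, and the beginning or whole of the next block. Its duration is at most $2W+W+\max\{2W,L\}\le L+5W$. Each courier part lasts at most $L+2W$ slots. So the delay is at most
\[
3L+9W\le(3+18\epsilon)L+9.
\]

All objects constructed have size polynomial in $NL$. Each sampling attempt succeeds with probability at least $1/2$, and success can be checked in polynomial time.
\end{IEEEproof}

\section{Integrality Gap}\label{sec:gap}
We first apply Thm.~\ref{thm:main} to an optimal flow, and then show that waiting and positive delays are both needed.

\begin{theorem}\label{thm:gap}
Fix $\epsilon>0$. If $d_{\min}\ge1$, then
\[
\textsf{Packet-Gap}\le3+\epsilon+O_\epsilon\Big(\frac1{d_{\min}}+\frac{\log^3N}{c_{\min}d_{\min}}\Big).
\]
A schedule within this factor of $D^*$, and hence of $T^*$, can be computed in expected polynomial time.
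\end{theorem}
\begin{IEEEproof}
For any $\epsilon'>0$, the \textsf{FPTAS} of~\cite{liu,misra} finds a feasible flow of maximum delay $D\le(1+\epsilon')D^*$. Its paths have at most $\min\{N,D/d_{\min}\}$ edges. Apply Thm.~\ref{thm:main} with $\epsilon'$ small enough.
\end{IEEEproof}

Both lower bounds use a building block that we call a \emph{switch}. It is a small version of the grid example of~\cite{gvy}. It has inputs $a,b$, outputs $a',b'$, and four disjoint edges $e_{11},e_{12},e_{21},e_{22}$, viewed as a $2\times2$ array. Further edges join the consecutive items of the four routes
\begin{gather*}
(a,e_{11},e_{12},b'),\qquad(a,e_{21},e_{22},b'),\\
(b,e_{11},e_{21},a'),\qquad(b,e_{12},e_{22},a').
\end{gather*}
All capacities are $1$.

\begin{lemma}\label{lem:switch}
A fractional flow can send rate $1$ from $a$ to $b'$ together with rate $1$ from $b$ to $a'$. There are no edge-disjoint paths from $a$ to $b'$ and from $b$ to $a'$.
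\end{lemma}
\begin{IEEEproof}
For the first claim, put rate $1/2$ on each of the four routes. For the second, every $a$--$b'$ path contains a row of the array, and every $b$--$a'$ path contains a column.
\end{IEEEproof}

Our networks consist of $R$ unit-capacity \emph{wires} from $s$ to $t$, into which a sequence of switches is inserted. Each switch has $a,a'$ on one wire and $b,b'$ on another.

Every wire edge lies in an $s$--$t$ cut of $R$ wire edges. In a schedule of finite delay $T$, at least $R(\tau-T+1)$ packets have entered such a cut by slot $\tau$. So its edges are idle at most $RT$ times in total. Consequently, \emph{from some slot on, a packet enters every wire edge in every slot}.

\begin{theorem}\label{thm:nowait}
There are arbitrarily large instances with unit capacities, positive delays and $D^*\le17$ in which every schedule without waiting at intermediate nodes has delay $\Omega(N)$. In particular, so does every integer flow.
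\end{theorem}
\begin{IEEEproof}
Take a main wire and $n$ side wires, with switch $i$ joining the main wire to side wire $i$. Then $N=O(n)$. Wire edges have delay $1$.

Inside a switch, put the inputs at level $0$ and the outputs at level $7$. Let $e_{11}$ go from level $1$ to $2$, let $e_{12},e_{21}$ go from $3$ to $4$, and let $e_{22}$ go from $5$ to $6$. The delay of each edge is its level difference.

If the flow changes wires in every switch, each path meets at most two switches. Hence $D^*\le17$.

In a schedule of finite delay, two packets eventually reach each switch in every slot. Without waiting, they move through the levels together, so they use edge-disjoint paths and different outputs. By Lem.~\ref{lem:switch}, they stay on their wires. A late packet on the main wire therefore has delay at least $8n$.
\end{IEEEproof}

\begin{theorem}\label{thm:zero}
For every integer $S\ge1$ there is an instance with unit capacities, delays in $\{0,1\}$ and $N=O(S^5)$ in which $D^*=1$ is attained on paths with $H=O(S^2)$ edges, while $T^*\ge S$.
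\end{theorem}
\begin{IEEEproof}
Let $n=4S(S+1)$. Main wires $1,\dots,n$ pass through $S$ stages. Each stage has its own side wires $n+1,\dots,2n$, so $R=n(S+1)$.

A stage begins with a unit-delay edge on each main wire. It continues with $n^2$ switches on adjacent wires. They are arranged as the transpositions that exchange the blocks $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$, moving each item $n$ times. All other delays are $0$.

If the flow changes wires in every switch, each path meets at most $2n$ switches and at most one unit-delay edge. The unit-delay edges must be used, so $D^*=1$.

Suppose that a schedule has delay $T<S$. From some slot on, two packets enter and two leave each switch in every slot. The number of packets that a switch holds between slots is then constant. Call the switch \emph{active} if this number is positive. At most $RT$ packets are in the network between slots, so at most $RT$ switches are active. By Lem.~\ref{lem:switch}, late packets change wires only at active switches.

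For some $j\in[n/2,n]$, at most $2(S+1)T<n/2$ active switches join wires $j$ and $j+1$, over all stages. Eventually $j\ge n/2$ packets per slot start on wires $1,\dots,j$. Since $T<S$, each of them must move to wire $j+1$ at one of these switches. But each switch passes at most one packet per slot to that wire, a contradiction.
\end{IEEEproof}

\section{Conclusion}
With time-varying routes and buffers, indivisible packets can be streamed at the full rate with $3+\epsilon$ times the fractional delay, plus a polylogarithmic number of slots per hop. The factor $3$ is optimal for schedules of polynomial period. For positive delays, the integrality gap drops from at least linear to polylogarithmic in the network size. We have not determined whether this gap is bounded by an absolute constant, or whether schedules of unrestricted period can beat the factor $3$ with polylogarithmic overhead per hop.

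\end{document}
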